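\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[small,bf]{caption}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\frac1n\sum_{i=1}^n}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}\def\g{{\mathbf g}}
\def\s{{\mathbf s}}\def\w{{\mathbf w}}\def\f{{\mathbf f}}\def\X{{\mathbf X}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}
\def\A{{\mathbf A}}\def\B{{\mathbf B}}\def\C{{\mathbf C}}
\def\I{{\mathbf I}}\def\W{{\mathbf W}}
\def\bpsi{{\boldsymbol\psi}}

\title{\bfseries A Sharp Convergence Analysis for Non-Convex Decentralized Learning:
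The Network Limits the Step Size Only Through Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that minimize the average of their $L$-smooth non-convex costs
over a network with spectral gap $1-\lambda$, using noisy gradients. For strongly convex
costs, Exact-Diffusion/D$^2$ has a network-independent step size, and random local steps
accelerate its communication. Both properties are missing from the non-convex theory.
There, the bounds for Exact-Diffusion/D$^2$, EXTRA, gradient-tracking, and ProxSkip all
require a number of communication rounds proportional to $L/(1-\lambda)$, however mild
the non-convexity.

We determine, up to absolute constants, the largest admissible step size and the resulting
complexity for a family that contains these methods. If the curvature of the local costs
lies in $[-\ell,L]$, the factor $L/(1-\lambda)$ becomes $L+\ell/(1-\lambda)$ for
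Exact-Diffusion/D$^2$ and EXTRA, and $L+\sqrt{L\ell}/(1-\lambda)$ for gradient-tracking.
Both factors are tight on rings, tori, and hypercubes, so the two types of methods are
strictly separated. When $\ell\le(1-\lambda)L$, random local steps lower the factor to
$\sqrt{L\ell/(1-\lambda)}$, which is optimal among zero-respecting methods. The recursions
are unchanged and no similarity between the costs is assumed. Analogous upper bounds hold
under the Polyak-\L{}ojasiewicz condition.
\end{abstract}

\section{Introduction}
Decentralized methods let a group of agents train one model while each agent exchanges
vectors only with its neighbors. The agents solve
\begin{equation}\label{prob}
\min_{x\in\real^d}\ f(x)=\av f_i(x),\qquad f_i(x)=\Ex_{\xi_i}[F_i(x;\xi_i)],
\end{equation}
where $f_i$ is $L$-smooth, possibly non-convex, and known only to agent $i$. Connectivity is
measured by the spectral gap $1-\lambda$, which is of order $n^{-2}$ on a ring.

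Bias-correction methods, such as EXTRA \cite{extra}, Exact-Diffusion (ED, also called
D$^2$ or NIDS) \cite{ed,d2,nids}, and gradient-tracking (GT) \cite{xu,diging}, remove the error
that heterogeneous data cause in decentralized stochastic gradient descent (\textsc{Dsgd}).
For $\mu$-strongly convex local costs, ED runs with step size $1/L$ on every network, and
its complexity is governed by the \emph{sum} $L/\mu+1/(1-\lambda)$ \cite{nids}. Skipping
communications at random then reduces the number of rounds to the optimal order on
sufficiently connected networks \cite{proxskip}.

The non-convex guarantees are much weaker. The unified analysis of Alghunaim and Yuan
\cite{suda} needs a step size of order $(1-\lambda)/L$, so the cost of the function and the
cost of the network \emph{multiply}. That analysis also gives ED and GT the same range of
step sizes, although the experiments in \cite{suda} find ED less sensitive to the topology
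than GT, and GT less sensitive than \textsc{Dsgd}. It is therefore natural to ask what
non-convexity actually costs on a sparse network, and whether the methods differ in this
respect.

We answer both questions in terms of the negative curvature of the costs, that is, a
number $\ell\le L$ for which every $f_i+\frac\ell2\|\cdot\|^2$ is convex. Every smooth
problem has such an $\ell$, and it is often far below $L$. In the regularized logistic
regression of \cite{suda}, $\ell=5\cdot10^{-4}$ and $L\approx0.3$, so that
$\ell<(1-\lambda)L$ even on the ring with $\lambda=0.99$ used there. The negative curvature
of wide neural networks near initialization also shrinks with the width \cite{belkin}.

\subsection{Related Works}
To our knowledge, the best non-convex bounds for ED, EXTRA, and GT need
$O(L/((1-\lambda)\varepsilon^2))$ rounds to reach an $\varepsilon$-stationary point, even with
exact gradients \cite{suda,kls}. The same term remains in the non-convex analyses of local
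steps \cite{led,guo}. In particular, \cite{guo} restricts the step size of ProxSkip to order
$p(1-\lambda)/L$, where $p$ is the communication probability, so skipping brings no gain in
that term. Accelerated gossip improves the factor to $L/\sqrt{1-\lambda}$, which is optimal
when $\ell=L$ \cite{lu,yuan22,huangpu}. Local steps are known to help when the local
Hessians are similar \cite{similar}. Our assumptions allow them to differ by order $L$.

For a single machine, proximal-point outer loops reduce a weakly convex problem to a
sequence of strongly convex ones, at a total cost of
$\tilde O(\sqrt{L\ell}/\varepsilon^2)$ \cite{carmon18}. Such loops can be wrapped around
decentralized solvers too, but they say nothing about the solver applied directly to
\eqref{prob}. The same is true of the smoothed augmented Lagrangian method \cite{zhangluo},
which feeds a moving average of the iterates back into the recursion. Decentralized
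subgradient methods for weakly convex costs rely on diminishing step sizes \cite{chen}.

Our proof uses several known ideas. We measure stationarity by the Moreau envelope, as in
\cite{dd}. Pairing a gradient with an average of past iterates is the idea behind
Zames--Falb multipliers \cite{zf,lessard}. The shifted dual variable is adapted from
\cite{suda}, and the basic primal-dual energy identity comes from \cite{nids,proxskip}.
Weighting the network modes to obtain an effective number of agents in the noise term
follows the convex analysis of \textsc{Dsgd} in \cite{vogels}. Theorem~\ref{thm:lb} combines
the hard function of \cite{carmon21} with the splitting of \cite{scaman}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.8}
\caption{Communication rounds with exact gradients, in units of $\Delta_0/\varepsilon^2$ for
small $\varepsilon$, with $\Delta_0$ defined in \eqref{Delta}. A $\Theta$ entry cannot be
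improved by any constant step size that is stable on the whole class. Under the PL
condition with $\mu\le\ell$, our upper bounds hold in units of
$\mu^{-1}\ln(\Delta_0/\varepsilon)$.}
\label{table}
\begin{tabular}{ccc}\toprule
\sc Method&\sc Work&\sc Rounds\\\midrule
ED/D$^2$, EXTRA, GT&\cite{suda}&$O\big(\frac{L}{1-\lambda}\big)$\\
ProxSkip&\cite{guo}&$O\big(\frac{L}{1-\lambda}\big)$\\
Accelerated gossip methods&\cite{lu,yuan22,huangpu}&$\tilde O\big(\frac{L}{\sqrt{1-\lambda}}\big)$\\\midrule
ED/D$^2$, EXTRA&\bf This work&$\Theta\big(L+\frac{\ell}{1-\lambda}\big)$\\
GT&\bf This work&$\Theta\big(L+\frac{\sqrt{L\ell}}{1-\lambda}\big)$\\
ProxSkip&\bf This work&$\Theta\Big(\sqrt{\frac{L\ell}{1-\lambda}}+\frac{\ell}{1-\lambda}\Big)$\\
Any zero-respecting method&\bf This work&$\Omega\Big(\sqrt{\frac{L\ell}{1-\lambda}}\Big)$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
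\begin{itemize}
\item For a general primal-dual family we identify an explicit critical step size
$\alpha_\star$. Below a constant multiple of $\alpha_\star$, the method has an SGD-type
guarantee for non-convex and for Polyak-\L{}ojasiewicz (PL) costs
(Theorems~\ref{thm:nc} and~\ref{thm:pl}). Above $8\alpha_\star$, it diverges on quadratics over
standard networks (Theorem~\ref{thm:div}).
\item As long as $\ell\le(1-\lambda)L$, ED and EXTRA with exact gradients keep the step size
and the complexity order of centralized gradient descent. GT does not: it can be slower
by a factor $(1-\lambda)^{-1/2}$, which is of order $n$ on a ring. Under the PL condition
\textsc{Dsgd} is slower still. The worst-case ranking is thus the one observed in \cite{suda}.
\item Random local steps accelerate communication for non-convex heterogeneous costs. If
$\ell\le(1-\lambda)L$, ProxSkip matches our lower bound (Theorem~\ref{thm:lb}) with no
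logarithmic loss, using neither momentum nor accelerated gossip.
\end{itemize}
Table~\ref{table} summarizes the comparison. The gains concern $\ell\ll L$; at $\ell=L$ we
recover the known orders.

\medskip\noindent{\bf Notation.} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant
$C$, and $a\asymp b$ if also $b\lesssim a$. Bold vectors $\bu=\mathrm{col}\{u_i\}_{i=1}^n$ have one
block per agent and carry the \emph{normalized} inner product
$\ip{\bu}{\bv}=\frac1n\sum_i\ip{u_i}{v_i}$. We let $\bar u=\frac1n\sum_iu_i$ and
$\bu_\perp=\bu-\one\otimes\bar u$, so that $\|\bu\|^2=\|\bar u\|^2+\|\bu_\perp\|^2$. In this inner
product, the function $\f(\x)=\frac1n\sum_if_i(x_i)$ has gradient
$\nabla\f(\x)=\mathrm{col}\{\nabla f_i(x_i)\}$.

\section{General Algorithm Description}
\subsection{General Algorithm}
Let $W$ be the combination matrix of the network, and let $\A,\B^2,\C$ be polynomials in
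$\W=W\otimes I_d$. Fix a step size $\alpha>0$ and a communication probability $p\in(0,1]$, with
$\C=\I$ whenever $p<1$. Write $\g^k=\nabla\f(\x^k)$, and let $\w^k$ be the gradient noise. From
$\x^0=\one\otimes x^0$ and $\y^0=\mathbf 0$, the agents draw common coins
$\chi^k\sim\mathrm{Bernoulli}(p)$ and run
\begin{subequations}\label{alg}
\begin{align}
\bpsi^k&=\C\x^k-\alpha(\g^k+\w^k)-\y^k,\\
\x^{k+1}&=\bpsi^k-\chi^k(\I-\A)\bpsi^k,\\
\y^{k+1}&=\y^k+\chi^kp\,\B^2\bpsi^k.
\end{align}
\end{subequations}
Nothing is communicated when $\chi^k=0$. Agent $i$ reports a moving average of its own iterates:
\begin{equation}\label{out}
z_i^0=x^0,\qquad z_i^{k+1}=(1-\theta)z_i^k+\theta x_i^k,\qquad \theta=\alpha\rho,\qquad\rho=32\ell .
\end{equation}
This average does not enter \eqref{alg}.

\subsection{Relation to Existing Decentralized Methods}\label{sec:methods}
For $p=1$, recursion \eqref{alg} has the form used in \cite{uda}. It produces the same iterates
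$\x^k$ as the algorithm SUDA of \cite{suda}, whose correction term $\B\y^k$ equals our $\A\y^k$.
By \cite[Appendix A]{suda}, the triple $(\A,\B^2,\C)$ is $(\W,\I-\W,\I)$ for \textbf{ED/D$^2$}
and $(\I,\I-\W,\W)$ for \textbf{EXTRA}. The ATC, semi-ATC, and non-ATC forms of \textbf{GT} are
$(\W^j,(\I-\W)^2,\W^{2-j})$ with $j=2,1,0$. The ED triple with general $p$ is decentralized
\textbf{ProxSkip} \cite{proxskip,guo}.

\section{Assumptions and Stationarity Measure}
\begin{assumption}[Combination matrix]\label{as:net}
The matrix $W$ is symmetric, doubly stochastic, and primitive, with eigenvalues
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. The corresponding eigenvalues $a_i,\beta_i,c_i$ of
$\A,\B^2,\C$ satisfy $a_1=c_1=1$, $\beta_1=0$, and, for $i\ge2$,
\[
a_i,c_i\in[\tfrac14,1],\qquad 0<\tfrac1{16}(1-a_i^2c_i^2)^2\le\beta_i\le\tfrac23(1-a_i^2c_i^2).
\]
\end{assumption}
All methods of Section~\ref{sec:methods} meet these conditions when $W\succeq\frac12I$. We assume
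this whenever a specific method is named, and we write $\lambda=\lambda_2$. It can be arranged
by using $(3I+W)/4$, which divides $1-\lambda_2$ by four.

\begin{assumption}[Objective function]\label{as:f}
Each $f_i$ is $L$-smooth and each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$.
Moreover, $f^\star=\inf f>-\infty$.
\end{assumption}
With $\ell=L$ this is the assumption of \cite{suda}. The individual costs need not be bounded
below, and their gradients need not stay close to each other.

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\Ex_k$ denote expectation given all randomness before iteration $k$. Given this past,
$w_1^k,\dots,w_n^k,\chi^k$ are independent, $\Ex_k\chi^k=p$, $\Ex_kw_i^k=0$, and
$\Ex_k\|w_i^k\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[PL condition]\label{as:pl}
For some $0<\mu\le\ell$ and all $x$, $2\mu(f(x)-f^\star)\le\|\nabla f(x)\|^2$.
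\end{assumption}
Since $\ell$ is only an upper bound, $\mu\le\ell$ can be met by increasing $\ell$.

We measure stationarity by the gap between $f$ and its Moreau envelope:
\[
f_\rho(x)=\min_v\Big\{f(v)+\frac\rho2\|v-x\|^2\Big\},\qquad G(x)=2\rho\,\big(f(x)-f_\rho(x)\big).
\]
The minimizer $v=\mathrm{prox}(x)$ satisfies $\nabla f(v)=\rho(x-v)$. The inner problem is
$(\rho-\ell)$-strongly convex and $(L+\rho)$-smooth, so
\begin{equation}\label{Gprop}
G(x)\ge\tfrac{31}{32}\|\nabla f(\mathrm{prox}(x))\|^2,\qquad G(x)\ge\tfrac{\rho}{L+\rho}\|\nabla f(x)\|^2 .
\end{equation}
Thus $G$ dominates the usual measure for weakly convex problems \cite{dd}.
Corollary~\ref{cor:grad} passes to the gradient norm itself without losing the factor
$L/\rho$ in the optimization term.

\section{Fundamental Transformations}
The analysis in \cite{suda} applies the descent inequality to $f(\bar x^k)$ and charges
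$L^2\|\x_\perp^k\|^2$ for the disagreement. This treats all curvature as harmful and leads to
$\alpha\lesssim(1-\lambda)/L$. We work with averages over time. The dual update sums the
disagreement, so its time average is much smaller than its instantaneous value. Only this
average will be multiplied by $L$, and the instantaneous disagreement will be multiplied
by $\ell$.

\subsection{Transformation I}
Let $x^-=\mathrm{prox}(x^0)$, a point used only in the analysis. Let $\pi^0$ be the unit mass at
$\one\otimes x^-$, and let $\pi^{k+1}$ be $(1-\theta)\pi^k$ plus a mass $\theta$ at $\x^k$. For
$\X\sim\pi^k$, denote the means of $\X$, $\nabla\f(\X)$, and $\f(\X)$ by $\hat\x^k$, $\hat\g^k$, and
$\hat f^k$. Put
\[
\tilde\x^k=\x^k-\hat\x^k,\qquad\tilde\g^k=\g^k-\hat\g^k,\qquad
[g,x]^k=\Ex_{\X\sim\pi^k}\ip{\nabla\f(\X)-\hat\g^k}{\X-\hat\x^k},
\]
and define the variances $[x,x]^k$ and $[g,g]^k$ in the same way. Then
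\begin{equation}\label{cov}
\begin{gathered}
\hat\x^{k+1}=\hat\x^k+\theta\tilde\x^k,\qquad\hat\g^{k+1}=\hat\g^k+\theta\tilde\g^k,\\
[g,x]^{k+1}=(1-\theta)[g,x]^k+\theta(1-\theta)\ip{\tilde\g^k}{\tilde\x^k},
\end{gathered}
\end{equation}
and the variances obey the analogous recursions. In place of $f(\bar x^k)$ we track
\[
\Psi^k=\hat f^k-\ip{\hat\g^k}{\hat\x^k_\perp}.
\]

\subsection{Transformation II}
Let $m^k$ and $\gamma^k$ be the averages of $\hat\x^k$ and $\hat\g^k$ over the agents, and define
\[
e^k=\bar x^k-m^k,\qquad\nu^k=\gamma^k+\rho e^k,\qquad\s^k=\y^k+\alpha\hat\g^k_\perp .
\]
Fix orthonormal eigenvectors $q_1,\dots,q_n$ of $W$. The $i$th \emph{mode} of $\bu$ is
$n^{-1/2}\sum_jq_{i}(j)u_j\in\real^d$. The squared norms of the modes $i\ge2$ add up to
$\|\bu_\perp\|^2$. When no confusion can arise, we drop the index $k$ and mark index $k+1$ by a
plus sign.

\begin{lemma}[Transformed recursion]\label{lem:rec}
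Under Assumption~\ref{as:net},
\begin{equation}\label{mean}
e^+=(1-\theta)e-\alpha(\bar g+\bar w),\qquad\nu^+=(1-\theta)\nu-\theta\bar w .
\end{equation}
For $i\ge2$, the $i$th modes $x,\hat x,s,\psi,u,\omega$ of
$\x,\hat\x,\s,\bpsi,\alpha\tilde\g,\alpha\w$ satisfy
\begin{equation}\label{mode}
\begin{aligned}
\psi&=c_ix-u-\omega-s,&x^+&=\big(1-\chi(1-a_i)\big)\psi,\\
s^+&=s+\chi p\beta_i\psi+\theta u,\qquad&\hat x^+&=(1-\theta)\hat x+\theta x .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We have $\bar y^k=0$, so $\bar x^+=\bar x-\alpha(\bar g+\bar w)$. Also $m^+=m+\theta e$ and
$\gamma^+=(1-\theta)\gamma+\theta\bar g$. With $\theta=\alpha\rho$, this gives \eqref{mean}.
Equation \eqref{mode} follows from \eqref{alg}, \eqref{cov}, and
$\y+\alpha\g_\perp=\s+\alpha\tilde\g_\perp$.
\end{proof}

Each mode behaves as an oscillator with damping $\delta_i$ and stiffness $b_i$, where
\[
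\delta_i=p(1-a_i^2c_i^2),\qquad b_i=p^2\beta_i,\qquad
\underline\delta=\min_{i\ge2}\delta_i,\qquad\underline b=\min_{i\ge2}b_i .
\]
The \emph{critical step size} is
\begin{equation}\label{astar}
\alpha_\star=\min\bigg\{\frac1L,\ \frac{\underline\delta}{\ell},\ \sqrt{\frac{\underline b}{L\ell}}\bigg\}.
\end{equation}

\begin{remark}[\sc Meaning of $\alpha_\star$]
The first term is the usual limit for gradient descent. The second appears because negative
curvature cancels an amount $\alpha\ell$ of the damping. The third appears because the local
gradients can change at rate $\sqrt{L\ell}$ along a direction in which $f$ is flat, and the
dual variable must follow them. ED and GT have damping of the same order, but their
stiffnesses are $1-\lambda$ and $(1-\lambda)^2$.
\end{remark}

\section{Convergence Results}
Let $\Delta=f(x^0)-f^\star$ and $\varsigma_0^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$. Define
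\begin{equation}\label{Delta}
\Delta_\alpha=\Delta+\frac{\alpha^2\ell\varsigma_0^2}{\underline b},\qquad
\Delta_0=\Delta+\frac{\varsigma_0^2}{L},\qquad
\frac1{n_\alpha}=\frac1n\bigg(1+\sum_{i=2}^n\frac{\alpha L}{\alpha L+\delta_i}\bigg).
\end{equation}
For $\alpha\le\alpha_\star$ we have $\Delta_\alpha\le\Delta_0$. The effective number of agents
$n_\alpha$ lies in $[1,n]$ and tends to $n$ as $\alpha\to0$.

\subsection{Convergence Under General Non-Convex Costs}
\begin{theorem}[Non-convex case]\label{thm:nc}
There is an absolute constant $c_0>0$ such that, under
Assumptions~\ref{as:net}--\ref{as:noise}, for all $\alpha\le c_0\alpha_\star$ and $K\ge1$,
\begin{equation}\label{main}
\frac1K\sum_{k=0}^{K-1}\av\Ex\,G(z_i^k)\lesssim\frac{\Delta_\alpha}{\alpha K}+\frac{\alpha\ell\sigma^2}{n_\alpha}.
\end{equation}
If $\sigma=0$, the iterates themselves satisfy
$\sum_{k\ge0}\Ex\big(\|\x_\perp^k\|^2+\|\nabla f(\bar x^k)\|^2\big)<\infty$.
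\end{theorem}

The proof is in Appendix~\ref{app:conv}. One more run on a regularized problem, a standard
device \cite{nesterov}, produces small gradients.

\begin{corollary}[Small gradients]\label{cor:grad}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold, $\alpha\le c_0\alpha_\star/33$, and
$\alpha\ell K\ge C\ln(2L/\ell)$ for a large enough absolute constant $C$. Draw $k$ uniformly from
$\{0,\dots,K-1\}$. Run \eqref{alg}--\eqref{out} again from $x^0$ for $K$ iterations, with fresh
randomness, on the costs $f_i+\frac\rho2\|\cdot-z_i^k\|^2$. The final outputs $z_i'$ satisfy
\[
\av\Ex\|\nabla f(z_i')\|^2\lesssim\frac{\Delta_\alpha}{\alpha K}+\frac{\alpha L\sigma^2}{n_\alpha}.
\]
\end{corollary}

We now specialize these bounds.

\begin{corollary}[ED/D$^2$, EXTRA, and GT]\label{cor:ed}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold and $p=1$. Then
\[
\frac1{\alpha_\star}\asymp L+\frac{\ell}{1-\lambda}\quad\text{for ED/D$^2$ and EXTRA},\qquad
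\frac1{\alpha_\star}\asymp L+\frac{\sqrt{L\ell}}{1-\lambda}\quad\text{for GT}.
\]
For a suitable $\alpha$, the left side of \eqref{main} is
\[
O\Bigg(\sqrt{\frac{\ell\Delta_0\sigma^2}{nK}}
+\bigg(\frac{L\ell\Delta_0^2\sigma^2}{(1-\lambda)K^2}\bigg)^{1/3}
+\frac{\Delta_0}{\alpha_\star K}\Bigg).
\]
\end{corollary}
\begin{proof}
In all cases $\underline\delta\asymp1-\lambda$. For ED and EXTRA, $\underline b=1-\lambda$, so the third
term in \eqref{astar} has the order of the geometric mean of the first two. For GT,
$\underline b=(1-\lambda)^2$, so the third term is at most the second. Finally, use
$1/n_\alpha\le1/n+\alpha L/(1-\lambda)$ and let $\alpha$ be the smallest of $c_0\alpha_\star$,
$(n\Delta_0/(\ell\sigma^2K))^{1/2}$, and $((1-\lambda)\Delta_0/(L\ell\sigma^2K))^{1/3}$.
\end{proof}

\begin{corollary}[Acceleration by local steps]\label{cor:skip}
Let Assumptions~\ref{as:net}--\ref{as:noise} hold, $\varepsilon^2\le\ell\Delta_0/\ln(2L/\ell)$, and
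\[
\Gamma=\sqrt{\frac{L\ell}{1-\lambda}}+\frac{\ell}{1-\lambda}.
\]
For every $\sigma$, there are $p$ and $\alpha$ such that ProxSkip, used as in
Corollary~\ref{cor:grad}, achieves $\frac1n\sum_i\Ex\|\nabla f(z_i')\|^2\le\varepsilon^2$ with
$O(\Gamma\Delta_0/\varepsilon^2)$ expected communication rounds. If $\sigma=0$, it uses
$O((L+\Gamma)\Delta_0/\varepsilon^2)$ gradients per agent.
\end{corollary}
\begin{proof}
Here $\underline\delta\asymp p(1-\lambda)$ and $\underline b=p^2(1-\lambda)$, so
$\alpha_\star\asymp\min\{1/L,p/\Gamma\}$. Take
$p=\min\{1,\Gamma/L,\Gamma\varepsilon^2/(CL\sigma^2)\}$, $\alpha=c_0\alpha_\star/33\asymp p/\Gamma$, and
$K=\lceil C\Delta_0/(\alpha\varepsilon^2)\rceil$ with $C$ large. Corollary~\ref{cor:grad} applies,
and the expected number of rounds is at most $2pK$.
\end{proof}

\begin{remark}[\sc Strongly non-convex costs]
If $\ell>(1-\lambda)L$, one may replace $W$ by a Chebyshev polynomial in $W$ of degree
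$O((1-\lambda)^{-1/2})$ whose non-unit eigenvalues lie in $[\frac12,\frac34]$, as in \cite{scaman}.
Assumption~\ref{as:net} allows this. Corollary~\ref{cor:skip} then gives
$O(\sqrt{L\ell/(1-\lambda)}\,\Delta_0/\varepsilon^2)$ rounds for every $\ell\le L$.
\end{remark}

\subsection{Convergence Under PL Condition}
\begin{theorem}[PL case]\label{thm:pl}
Let Assumptions~\ref{as:net}--\ref{as:pl} hold and $\alpha\le c_0\alpha_\star$. For an absolute
constant $C$ and all $k\ge0$,
\[
\av\Ex\big[f(z_i^k)-f^\star\big]\lesssim
\exp\Big(-\frac{\alpha\mu k}{C}\Big)\Delta_\alpha+\frac{\alpha\ell\sigma^2}{\mu\,n_\alpha}.
\]
\end{theorem}
With exact gradients, accuracy $\varepsilon$ therefore takes
$O((\mu\alpha_\star)^{-1}\ln(\Delta_0/\varepsilon))$ iterations. The step-size condition in
\cite[Theorem 2]{suda} forces a factor of order at least $L/(\mu(1-\lambda))$ for both ED and GT.

\section{Lower Bounds}
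Call $W$ \emph{vertex-transitive} if, for all $i,j$, some permutation of the agents preserves
$W$ and maps $i$ to $j$.

\begin{theorem}[Sharpness of $\alpha_\star$]\label{thm:div}
Let Assumption~\ref{as:net} hold. Suppose that $W$ is vertex-transitive and that
$\underline\delta$ is attained at a multiple eigenvalue of $W$. Let $\sigma=0$ and
$0<200\mu\le\ell\le L$.
\begin{enumerate}
\item[(a)] If $\alpha>8\alpha_\star$, there are quadratic costs satisfying
Assumption~\ref{as:f}, with $f$ $\mu$-strongly convex, and a point $x^0$, for which
$\Ex\|\x^k\|^2$ is unbounded. So is $\Ex\|\z^k\|^2$, for any $\theta\in(0,1]$.
\item[(b)] The same holds for \textsc{Dsgd}, $\x^{k+1}=\W(\x^k-\alpha\g^k)$, as soon as
$\alpha>10\mu(1-\lambda)/(L\ell)$.
\end{enumerate}
\end{theorem}
For the methods of Section~\ref{sec:methods}, the hypothesis on $W$ holds on rings, tori,
hypercubes, and complete graphs with uniform edge weights and $n\ge3$.

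\begin{remark}[\sc Ranking of the methods]
Small steps are slow. If all costs equal $\frac h2x^2$, then $x_i^k=(1-\alpha h)^kx^0$. With
$h=1/(2\alpha K)\le\ell$, both $G$ and $\|\nabla f\|^2$ remain of order $\Delta/(\alpha K)$ for $K$
iterations. With $h=\mu$, accuracy $\varepsilon$ takes order $(\alpha\mu)^{-1}\ln(\Delta/\varepsilon)$
iterations. Together with Theorem~\ref{thm:div}, this proves the $\Theta$ entries of
Table~\ref{table}. For PL costs with $\mu\le\ell/200$, the best stable constant step sizes give,
up to the logarithm,
\[
\underbrace{\Theta\Big(\frac L\mu+\frac{\ell}{\mu(1-\lambda)}\Big)}_{\text{ED/D$^2$, EXTRA}},\qquad
\underbrace{\Theta\Big(\frac L\mu+\frac{\sqrt{L\ell}}{\mu(1-\lambda)}\Big)}_{\text{GT}},\qquad
\underbrace{\Omega\Big(\frac{L\ell}{\mu^2(1-\lambda)}\Big)}_{\textsc{Dsgd}}.
\]
In the example for \textsc{Dsgd}, all local gradients vanish at the minimizer. Its slowdown is
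therefore separate from its familiar bias.
\end{remark}

A method started at $0$ is \emph{zero-respecting} if an agent keeps a coordinate equal to zero
in all its vectors until that coordinate is nonzero in a gradient it has computed or in a
message it has received. Local computation is unlimited.

\begin{theorem}[All methods]\label{thm:lb}
Let the network be a ring with $n\ge4$, let $0<\ell\le L$, and let $\varepsilon^2\le\ell\Delta/C$ for a
large enough absolute constant $C$. There are costs satisfying Assumption~\ref{as:f}, with
$f(0)-f^\star\le\Delta$ and $\varsigma_0^2\le L\Delta$, on which every zero-respecting method needs
$\Omega(n\sqrt{L\ell}\,\Delta/\varepsilon^2)$ rounds before some agent holds a point $x$ with
$\|\nabla f(x)\|\le\varepsilon$.
\end{theorem}
On the uniformly weighted ring, $n\asymp(1-\lambda)^{-1/2}$. Hence Corollary~\ref{cor:skip} is
optimal for $\ell\le(1-\lambda)L$. Both theorems are proved in Appendix~\ref{app:lb}.

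\section{Conclusion}
We found the order of the largest stable step size for a family of bias-correction methods on
non-convex problems. The network enters it only in combination with the negative curvature
$\ell$. This gives an additive complexity for ED/D$^2$ and EXTRA, a strict separation from GT,
and optimal communication for ProxSkip when $\ell\le(1-\lambda)L$.

These are statements about orders. Our proof uses $c_0=10^{-8}$, which is far from the
instability threshold and is not a tuning rule. Finding the exact constants, and treating
directed or time-varying networks, are left open.

\appendix
\section{Convergence Proof}\label{app:conv}
Throughout this appendix, Assumptions~\ref{as:net}--\ref{as:noise} hold and
$\alpha\le c_0\alpha_\star$ with $c_0=10^{-8}$. In particular, $\alpha L\le c_0$ and $\theta\le32c_0$.
All expectations are finite because the gradients are Lipschitz.

\subsubsection*{Useful inequalities}
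\begin{itemize}
\item Let $D(\x',\x)=\f(\x')-\f(\x)-\ip{\nabla\f(\x)}{\x'-\x}$. Then
\begin{gather}
-\tfrac\ell2\|\x'-\x\|^2\le D(\x',\x)\le\tfrac L2\|\x'-\x\|^2,\label{curv}\\
\tfrac1{8L}\|\nabla\f(\x')-\nabla\f(\x)\|^2\le D(\x',\x)+\tfrac{3\ell}4\|\x'-\x\|^2.\label{coco}
\end{gather}
For \eqref{coco}, note that $\f+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth. Hence
$D(\x',\x)+\frac\ell2\|\x'-\x\|^2\ge\frac1{4L}\|\nabla\f(\x')-\nabla\f(\x)+\ell(\x'-\x)\|^2$. Now use
$\|\bu+\bv\|^2\ge\frac12\|\bu\|^2-\|\bv\|^2$ and $\ell\le L$.

\item Averaging \eqref{coco} over two independent draws from $\pi^k$ gives
$\frac1{4L}[g,g]\le[g,x]+\frac{3\ell}2[x,x]$. Therefore
$S=[g,x]+2\ell[x,x]-\frac1{8L}[g,g]$ satisfies
\begin{equation}\label{Sprop}
S\ge\tfrac\ell2[x,x]+\tfrac1{8L}[g,g],\qquad[g,x]\le2S .
\end{equation}
By \eqref{cov},
\begin{equation}\label{Srec}
S^+=(1-\theta)S+\theta(1-\theta)\Big(\ip{\tilde\g}{\tilde\x}+2\ell\|\tilde\x\|^2-\tfrac1{8L}\|\tilde\g\|^2\Big).
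\end{equation}

\item Initially, $e^0=x^0-x^-$ and $\gamma^0=\nabla f(x^-)=\rho e^0$. Moreover,
$f(x^-)+\frac\rho2\|e^0\|^2\le f(x^0)$. Applying \eqref{coco} with $\x'=\x^0$ and
$\x=\one\otimes x^-$, we obtain
\begin{equation}\label{init}
\rho\|e^0\|^2\le2\Delta,\qquad\nu^0=2\rho e^0,\qquad\|\g^0-\hat\g^0\|^2\le8L\Delta .
\end{equation}
\end{itemize}

\subsection{Descent and Consensus Inequalities}
\begin{lemma}[Descent inequality]\label{lem:desc}
Let $\kappa_e=\frac{4-3\theta}{2(1-\theta)}\in[2,2.1]$ and
$R=3S+\kappa_e\rho\|e\|^2+20\|\nu\|^2/\rho$. Then
\begin{align*}
\Ex_k[\Psi^++R^+]&\le\Psi+\Big(1-\frac\theta5\Big)R+\frac{23\theta\alpha\sigma^2}n\\
&\quad+\theta\Big(4(1-\theta)\ip{\tilde\g}{\x_\perp}+13\ell\|\x_\perp\|^2
+63L\|\hat\x_\perp\|^2-\frac{\|\tilde\g\|^2}{8L}\Big).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{cov},
\[
\Psi^+-\Psi=\theta\Big(\f(\x)-\hat f-\ip{\hat\g}{\tilde\x_\perp}-\ip{\tilde\g}{\hat\x_\perp}
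-\theta\ip{\tilde\g}{\tilde\x_\perp}\Big).
\]
Averaging the lower bound in \eqref{curv} over $\x'\sim\pi^k$ and using \eqref{Sprop} gives
$\f(\x)-\hat f\le\ip\g{\tilde\x}+\frac\ell2\|\tilde\x\|^2+S$. We split
\[
\ip\g{\tilde\x}=\ip{\bar g}e+\ip{\hat\g+\tilde\g}{\tilde\x_\perp},\qquad
\ip{\tilde\g}{\tilde\x}=\ip{\bar g+\rho e-\nu}e+\ip{\tilde\g}{\tilde\x_\perp}.
\]
Adding three times \eqref{Srec}, we find
\begin{align}
\tfrac1\theta\big(\Psi^++3S^+-\Psi-3S\big)
&\le-2S+(4-3\theta)\ip{\bar g}e+3(1-\theta)\rho\|e\|^2+3\|\nu\|\|e\|+\tfrac{13}2\ell\|e\|^2\notag\\
&\quad+4(1-\theta)\ip{\tilde\g}{\tilde\x_\perp}-\ip{\tilde\g}{\hat\x_\perp}
+\tfrac{13}2\ell\|\tilde\x_\perp\|^2-\tfrac{3(1-\theta)}{8L}\|\tilde\g\|^2.\label{d1}
\end{align}
From \eqref{mean}, $\Ex_k\|\bar w\|^2\le\sigma^2/n$, and $\kappa_e(2-\theta)\ge4-3\theta$, we have
\begin{align}
\tfrac{\kappa_e\rho}\theta\big(\Ex_k\|e^+\|^2-\|e\|^2\big)
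&\le-(4-3\theta)\big(\rho\|e\|^2+\ip{\bar g}e\big)+\kappa_e\alpha\big(\|\bar g\|^2+\tfrac{\sigma^2}n\big),\label{d2}\\
\tfrac{20}{\rho\theta}\big(\Ex_k\|\nu^+\|^2-\|\nu\|^2\big)
&\le-\tfrac{20}\rho\|\nu\|^2+\tfrac{20\alpha\sigma^2}n.\label{d3}
\end{align}
Add \eqref{d1}--\eqref{d3}. The terms in $\ip{\bar g}e$ cancel. Since $\bar g=(\bar g-\gamma)+\nu-\rho e$
and $\|\bar g-\gamma\|\le\|\tilde\g\|$,
\[
\kappa_e\alpha\|\bar g\|^2\le7\alpha\|\tilde\g\|^2+7\theta\rho\|e\|^2+7\theta\|\nu\|^2/\rho .
\]
Also $3\|\nu\|\|e\|\le\frac\rho4\|e\|^2+\frac9\rho\|\nu\|^2$. The coefficient of $\rho\|e\|^2$ is then
at most $-1+\frac{13}{64}+\frac14+7\theta\le-\frac12$, and that of $\|\nu\|^2/\rho$ is at most
$-10$. Together with $-2S$, these terms are at most $-R/5$.

In the second line of \eqref{d1}, substitute $\tilde\x_\perp=\x_\perp-\hat\x_\perp$ and use
\[
5\|\tilde\g\|\|\hat\x_\perp\|\le\tfrac1{8L}\|\tilde\g\|^2+50L\|\hat\x_\perp\|^2,\qquad
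\tfrac{13}2\ell\|\tilde\x_\perp\|^2\le13\ell\|\x_\perp\|^2+13L\|\hat\x_\perp\|^2 .
\]
The total coefficient of $\|\tilde\g\|^2/L$ is $-\frac38(1-\theta)+\frac18+7\alpha L\le-\frac18$.
\end{proof}

The next inequality cancels the term $\ip{\tilde\g}{\x_\perp}$ exactly. Bounding that term by
norms would bring back the restriction $\alpha\lesssim(1-\lambda)/L$.

\begin{lemma}[Consensus inequality]\label{lem:cons}
There is a quadratic form $Q$ in $(\x_\perp,\s,\hat\x_\perp)$ such that
$Q\ge126L\|\hat\x_\perp\|^2$, $Q^0\le4\rho\|\s^0\|^2/\underline b$, and, for an absolute constant $C$,
\[
\Ex_kQ^+\le(1-\theta)Q-\theta\Big(4(1-\theta)\ip{\tilde\g}{\x_\perp}+\rho\|\x_\perp\|^2
-\frac{\|\tilde\g\|^2}{8L}\Big)+\frac{C\theta\alpha\sigma^2}{n_\alpha}.
\]
\end{lemma}
\begin{proof}
Fix a mode $i\ge2$, drop its index, and use the notation of \eqref{mode}. Set
$\bar a=1-p(1-a)\in[\frac14,1]$. Checking the cases $p=1$ and $c=1$ in Assumption~\ref{as:net} gives
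\begin{equation}\label{facts}
\begin{gathered}
c^2\big(1-p(1-a^2)\big)=1-\delta,\qquad 1-c\le\delta,\qquad\tfrac\delta2\le1-\bar ac\le\delta,\\
b/p=p\beta\le\tfrac23\delta,\qquad\delta^2\le16b .
\end{gathered}
\end{equation}
Let $\eta=10^7\alpha L\le1$, $M=\eta/(\eta+\delta)$, and $\epsilon_0=10^{-5}$. The step-size condition
implies $\theta\le32c_0\delta$, $\theta\eta\le32\cdot10^7c_0^2b$, and $\theta\delta\le512c_0b$. Hence
\begin{equation}\label{small}
\theta\le\epsilon_0\min\{\eta,\delta\},\qquad\theta(\eta+\delta)\le\epsilon_0b .
\end{equation}
Write $P=\Ex_k\|\psi\|^2$. By Assumption~\ref{as:noise}, $\Ex_k\|\omega\|^2\le N:=\alpha^2\sigma^2/n$, and
$\chi$ is conditionally independent of $\psi$.

\emph{Step 1: the basic energy.} Let $\kappa=c^2+\delta/6\in[\frac16,\frac76]$,
$E_0(x,s)=\kappa\|x\|^2+\|s\|^2/b$, and $s'=s+\chi p\beta\psi$. The average of $E_0(x^+,s')$ over
$\chi$ equals
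\[
\|\psi+s\|^2+\|s\|^2/b-\|s\|^2+\big[\kappa\big(1-p(1-a^2)\big)+p\beta-1\big]\|\psi\|^2 .
\]
By \eqref{facts}, the bracket is at most $(1-\delta)+\frac\delta6+\frac{2\delta}3-1=-\frac\delta6$. Since
$\psi+s=cx-u-\omega$,
\begin{equation}\label{c1}
\Ex_kE_0(x^+,s')\le E_0(x,s)-\tfrac\delta6(\|x\|^2+P)-\|s\|^2-2c\ip xu+\|u\|^2+N .
\end{equation}

\emph{Step 2: a cross term.} We have $\Ex_k\ip{x^+}{s'}=\bar a\ip{cx-u-s}s+abP$. Therefore
\begin{align}
\Ex_k\ip{x^+}{s'}-\ip xs&\le-\tfrac14\|s\|^2+(\delta\|x\|+\|u\|)\|s\|+bP\notag\\
&\le-\tfrac18\|s\|^2+4\delta^2\|x\|^2+4\|u\|^2+bP.\label{c2}
\end{align}
Let $t=64\theta/b$ and $E(x,s)=E_0(x,s)+t\ip xs$. By \eqref{small}, $t(\eta+\delta)\le64\epsilon_0$,
$t\theta\le1$, and $t^2b\le(64\epsilon_0)^2$. The last bound gives $\frac12E_0\le E\le\frac32E_0$.
Passing from $s'$ to $s^+=s'+\theta u$ changes $\Ex_kE$ by
\begin{equation}\label{c3}
\tfrac{2\theta}b\ip su+(2+t\bar a)\theta\ip{\Ex_k\psi}u+\tfrac{\theta^2}b\|u\|^2
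\le\tfrac\theta b\|s\|^2+2\theta P+(1+t)\|u\|^2 .
\end{equation}
Add \eqref{c1}, $t$ times \eqref{c2}, and \eqref{c3}. Both $4t\delta^2$ and $tb+2\theta$ are at most
$\delta/42$, and $2+5t\le3/\eta$. Thus
\[
\Ex_kE^+\le E-\tfrac\delta7(\|x\|^2+P)-\big(1+\tfrac{7\theta}b\big)\|s\|^2-2c\ip xu+\tfrac3\eta\|u\|^2+N .
\]

\emph{Step 3: weighting the mode.} Since $0\le1-Mc\le(1-M)+M\delta\le2M\delta/\eta$ and $M\delta\le\eta$,
\[
2(1-Mc)\ip xu\le\tfrac{M\delta}{56}\|x\|^2+\tfrac{224}\eta\|u\|^2 .
\]
With $H=\frac\delta8(\|x\|^2+P)+(1+\frac{7\theta}b)\|s\|^2$, it follows that
\begin{equation}\label{c4}
M\Ex_kE^+\le ME-MH-2\ip xu+\tfrac{227}\eta\|u\|^2+MN .
\end{equation}

\emph{Step 4: the time average.} Let $r=\hat x-\frac\theta bs$. By \eqref{mode},
\[
r^+=(1-\theta)r+\theta\Big[x-\tfrac\chi p\psi-\tfrac\theta b(s+u)\Big].
\]
The bracket has conditional mean $(1-c)x+(1-\frac\theta b)(s+u)$ and conditional variance at most
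$P/p$. Convexity of the squared norm gives
\begin{align}
\tfrac\eta\theta\big(\Ex_k\|r^+\|^2-(1-\theta)\|r\|^2\big)
&\le3\eta\delta^2\|x\|^2+3\eta\big(1+\tfrac\theta b\big)^2(\|s\|^2+\|u\|^2)+\tfrac{\eta\theta}pP\notag\\
&\le48MH+\tfrac{12}\eta\|u\|^2.\label{c5}
\end{align}
The second line uses $\eta\delta^2\le2M\delta$, $\eta(1+\frac\theta b)\le\min\{3M,2\}$, and
$\eta\theta/p\le Mb/p\le M\delta$. These follow from $\eta=M(\eta+\delta)$, \eqref{facts}, and \eqref{small}.

\emph{Step 5: summation.} Define $Q_i=ME+\frac\eta{96\theta}\|r\|^2$. Since
$M\delta\ge\frac12\min\{\eta,\delta\}\ge\theta/(2\epsilon_0)$ and $E\le\frac32E_0$, we have
$\frac12MH\ge\theta ME+\theta\|x\|^2$. Then \eqref{c4} and \eqref{c5} yield
\[
\Ex_kQ_i^+\le(1-\theta)Q_i-\theta\|x\|^2-2\ip xu+\tfrac{228}\eta\|u\|^2+MN .
\]
Because $\eta\theta/b\le\epsilon_0M$,
\[
\tfrac\eta\theta\|\hat x\|^2\le\tfrac{2\eta}\theta\|r\|^2+2\epsilon_0M\tfrac{\|s\|^2}b\le192Q_i .
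\]
For the same reason, $Q_i\le2\|s\|^2/b$ at $k=0$, where $x=\hat x=0$.

Set $Q=2\rho(1-\theta)\sum_{i\ge2}Q_i$. Then
$Q\ge\frac{10^7L}{192}\|\hat\x_\perp\|^2\ge126L\|\hat\x_\perp\|^2$. The recursion for $Q$ follows from
$\sum_{i\ge2}\ip xu=\alpha\ip{\tilde\g}{\x_\perp}$, $456\rho\alpha^2/\eta\le\theta/(8L)$, and
$M\le10^7\alpha L/(\alpha L+\delta)$.
\end{proof}

Let $U=R+Q\ge0$ and $V=\Psi+U$. Adding Lemmas~\ref{lem:desc} and~\ref{lem:cons}, with
$13\ell\le\rho$ and $63L\|\hat\x_\perp\|^2\le Q/2$, gives
\begin{equation}\label{lyap}
\Ex_kV^{k+1}\le V^k-\frac\theta5U^k+\frac{C\theta\alpha\sigma^2}{n_\alpha}.
\end{equation}
Initially $\Psi^0=f(x^-)\le f(x^0)$, $S^0=0$, and $\|\s^0\|^2\le2\alpha^2(\varsigma_0^2+8L\Delta)$. Using
\eqref{init} and $\alpha^2L\ell\le\underline b$, we get
\begin{equation}\label{V0}
V^0-f^\star\lesssim\Delta_\alpha .
\end{equation}
It remains to relate $V$ to the cost. This needs an argument because $\f$ may be unbounded below.

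\begin{lemma}[Relation to the cost]\label{lem:cost}
Let $\tau=(1-\theta)^k$. For an absolute constant $C$, at every iteration $k$,
\begin{align}
f^\star\le\av f(\hat x_i)&\le\Psi+\frac U3,&\av f_\rho(\hat x_i)&\ge\Psi-CU,\label{s1}\\
\av f(z_i)&\le\Psi+C(U+\tau\Delta),&\av f_\rho(z_i)&\ge\Psi-C(U+\tau\Delta).\label{s2}
\end{align}
The bounds \eqref{s2} also hold with every $z_i$ replaced by $\bar z$.
\end{lemma}
\begin{proof}
\emph{Upper bounds.} For $\X\sim\pi^k$, the mean of $\X-\hat\x_\perp$ is $\one\otimes m$. Jensen's
inequality for $\f+\frac\ell2\|\cdot\|^2$ and then \eqref{curv} give
\begin{equation}\label{jensen}
f(m)\le\Ex_\X\f(\X-\hat\x_\perp)+\tfrac\ell2[x,x]
\le\hat f-\ip{\hat\g}{\hat\x_\perp}+\tfrac L2\|\hat\x_\perp\|^2+\tfrac\ell2[x,x].
\end{equation}
By smoothness, $\frac1n\sum_if(\hat x_i)\le f(m)+\frac L2\|\hat\x_\perp\|^2$. Since
$\frac\ell2[x,x]\le R/3$ and $L\|\hat\x_\perp\|^2\le Q/126$, the first part of \eqref{s1} follows.

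This argument applies to any finitely supported distribution. Move the mass $\tau$ that $\pi^k$
inherits from $\pi^0$ to $\x^0$. The new mean is $\z=\hat\x+\tau\one\otimes e^0$, so
$\z_\perp=\hat\x_\perp$. By \eqref{init}, the mean of $\f$ grows by at most $\tau\Delta$, and the mean
gradient moves by at most $\tau\sqrt{8L\Delta}$. The new variance is at most
$2[x,x]+2\tau\|e^0\|^2$. As $\tau\sqrt{8L\Delta}\|\hat\x_\perp\|\le2\tau\Delta+L\|\hat\x_\perp\|^2$, we obtain
the first part of \eqref{s2}, both for $\bar z$ and for the $z_i$.

\emph{Lower bounds.} For $v\in\real^d$, average the lower bound in \eqref{curv} with
$\x'=\one\otimes v$ and $\x\sim\pi^k$:
\[
f(v)\ge\Psi-[g,x]+\ip\gamma{v-m}-\tfrac\ell2\big(\|v-m\|^2+\|\hat\x_\perp\|^2+[x,x]\big).
\]
For any $z\in\real^d$, add $\frac\rho2\|v-z\|^2\ge\frac\rho4\|v-m\|^2-\frac\rho2\|z-m\|^2$ and minimize over
$v$. By \eqref{Sprop} and $\|\gamma\|^2/\rho\le2\rho\|e\|^2+2\|\nu\|^2/\rho\le U$,
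\[
f_\rho(z)\ge\Psi-CU-\tfrac\rho2\|z-m\|^2 .
\]
Finally, the averages of $\|z-m\|^2$ over $z=\hat x_i$ and over $z=z_i$ are $\|\hat\x_\perp\|^2$ and
$\|\hat\x_\perp\|^2+\tau^2\|e^0\|^2$, and $\bar z-m=\tau e^0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nc} (Non-convex Case)}
By \eqref{s1}, $V-f^\star\ge\frac23U\ge0$. Summing \eqref{lyap} and using \eqref{V0}, we get
\begin{equation}\label{sumU}
\theta\sum_{k=0}^{K-1}\Ex U^k\lesssim\Delta_\alpha+\frac{\theta K\alpha\sigma^2}{n_\alpha}.
\end{equation}
By \eqref{s2}, both $\frac1n\sum_iG(z_i^k)$ and $G(\bar z^k)$ are
$\lesssim\rho(U^k+(1-\theta)^k\Delta)$. Since $\rho/\theta=1/\alpha$ and
$\sum_k(1-\theta)^k\le1/\theta$, this proves \eqref{main}. It proves the same bound for $G(\bar z^k)$.

If $\sigma=0$, then $\sum_k\Ex U^k<\infty$. By \eqref{cov} and \eqref{Sprop},
$\frac\ell2\theta(1-\theta)\|\tilde\x^k\|^2\le U^{k+1}$. Hence
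$\x_\perp^k=\tilde\x_\perp^k+\hat\x_\perp^k$ and $\bar x^k-\bar z^k=e^k-(1-\theta)^ke^0$ are square
summable in expectation. So is $\nabla f(\bar z^k)$, by \eqref{Gprop}. Smoothness completes the
proof.\qed

\subsection{Proof of Theorem~\ref{thm:pl} (PL Condition Case)}
With $v=\mathrm{prox}(x)$, the PL inequality and \eqref{Gprop} give
\[
f_\rho(x)-f^\star=f(v)-f^\star+\frac{\|\nabla f(v)\|^2}{2\rho}
\le\Big(\frac1{2\mu}+\frac1{2\rho}\Big)\|\nabla f(v)\|^2\le\frac{G(x)}\mu .
\]
Apply this at each $\hat x_i$. By \eqref{s1}, $\frac1n\sum_iG(\hat x_i)\lesssim\rho U$ and
$V-f^\star\le\frac1{\mu n}\sum_iG(\hat x_i)+CU$. Thus $V-f^\star\lesssim(\ell/\mu)U$, and \eqref{lyap}
becomes
\[
\Ex[V^{k+1}-f^\star]\le\Big(1-\frac{\alpha\mu}C\Big)\Ex[V^k-f^\star]+\frac{C\theta\alpha\sigma^2}{n_\alpha}.
\]
Iterate this and use \eqref{V0}. The result follows because \eqref{s2} and
$U\le\frac32(V-f^\star)$ give $\frac1n\sum_if(z_i^k)-f^\star\lesssim V^k-f^\star+(1-\theta)^k\Delta$, where
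$\theta\ge\alpha\mu$.\qed

\subsection{Proof of Corollary~\ref{cor:grad}}
Let $T=\theta K$. The regularized costs satisfy Assumption~\ref{as:f} with $(33L,\ell)$. This
decreases $\alpha_\star$ and $n_\alpha$ by at most a factor $33$. Up to a constant, their average is
$\phi=f+\frac\rho2\|\cdot-\bar z^k\|^2$. It is $31\ell$-strongly convex with minimizer
$v=\mathrm{prox}(\bar z^k)$, so Assumption~\ref{as:pl} holds with $\mu=\ell$.

The new initial gap is at most $\Delta+\frac\rho2\|\bar z^k-x^0\|^2$, and the new $\varsigma_0$ is at
most $\varsigma_0+\rho\|\hat\x_\perp^k\|$. Since
$\bar z^k-x^0=\theta\sum_{j<k}e^j-(1-(1-\theta)^k)e^0$, Cauchy--Schwarz gives
$\rho\|\bar z^k-x^0\|^2\lesssim\Delta+T\theta\sum_{j<K}U^j$. By \eqref{sumU}, the new $\Delta_\alpha$ has
expectation $\lesssim T(\Delta_\alpha+T\alpha\sigma^2/n_\alpha)$. Theorem~\ref{thm:pl}, applied
conditionally on the first run, yields
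\[
\frac Ln\sum_{i=1}^n\Ex[\phi(z_i')-\phi(v)]
\lesssim LT\exp(-T/C)\Big(\Delta_\alpha+\frac{T\alpha\sigma^2}{n_\alpha}\Big)+\frac{\alpha L\sigma^2}{n_\alpha}
\lesssim\frac{\Delta_\alpha}{\alpha K}+\frac{\alpha L\sigma^2}{n_\alpha}.
\]
The last step uses the lower bound on $T$ and $\rho/T=1/(\alpha K)$. Finally,
$\nabla f(z)=\nabla\phi(z)-\rho(z-v)+\nabla f(v)$ for every $z$. By smoothness, strong convexity,
and \eqref{Gprop}, $\|\nabla f(z)\|^2\lesssim L(\phi(z)-\phi(v))+G(\bar z^k)$. The expectation of the
last term was bounded in the proof of Theorem~\ref{thm:nc}.\qed

\section{Proofs of the Lower Bounds}\label{app:lb}
\subsection{Proof of Theorem~\ref{thm:div}}
Consider an eigenvalue $\lambda'\ne1$ of $W$ with multiplicity $J$. The projector onto its
eigenspace is a polynomial in $W$, so by transitivity its diagonal is constant. Place an
orthonormal basis of the eigenspace in the columns of an $n\times J$ matrix, and scale the rows
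by $\sqrt{n/J}$. The rows are then unit vectors $v_i\in\real^J$ with
\[
\sum_jw_{ij}v_j=\lambda'v_i,\qquad\sum_iv_i=0,\qquad\av v_iv_i^{\mathsf T}=\frac1JI_J .
\]
Let $\bar a,c,\delta,b$ belong to this eigenvalue, as in \eqref{facts}, and put $\delta'=1-\bar ac\le\delta$.

In Cases 2 and 3 below, the variable has a block $r\in\real^J$ that starts at $0$. By induction,
the expected $r$-blocks of $x_i^k$, $y_i^k$, and $g_i^k$ are $t^kv_i$, $y^kv_i$, and $g^kv_i$ for
scalars $t^k,y^k,g^k$. Since the coins are independent of the state,
\[
t^{k+1}=\bar a(ct^k-\alpha g^k-y^k),\qquad y^{k+1}=y^k+b(ct^k-\alpha g^k-y^k),\qquad t^0=y^0=0 .
\]
For a sequence $t^k$, write $\mathcal Zt=\sum_kt^k\zeta^{-k}$, and let $h=\zeta-1$. Eliminating
$y$ gives
\begin{equation}\label{zt}
\big(h^2+(\delta'+b)h+b\big)\mathcal Zt=-\bar a\alpha h\,\mathcal Zg .
\end{equation}
A sequence whose transform has a pole with $|\zeta|>1$ is unbounded. The moving average
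\eqref{out} keeps such a pole. By Jensen's inequality, it therefore suffices to find such a
pole for the expected iterates. If $\alpha>8\alpha_\star$, one of three cases occurs.

\emph{Case 1: $\alpha L>8$.} Take $f_i(x)=\frac L2x^2$ and $x^0=1$. The pole is $1-\alpha L$.

\emph{Case 2: $\alpha\ell>8\underline\delta$.} Choose $\lambda'$ with $\delta=\underline\delta$ and $J\ge2$, and take
\[
f_i(r)=\tfrac\ell2\|r\|^2-\tfrac{3\ell}4\ip{v_i}r^2+\ip{v_i}r .
\]
The local Hessians have eigenvalues $\ell$ and $-\ell/2$, and
$\nabla^2f=\ell(1-\frac3{2J})I\succeq\frac\ell4I$. Here $g^k=1-\frac\ell2t^k$, so \eqref{zt} gives
\[
\mathcal Zt=\frac{-\bar a\alpha\zeta}{h^2+(\delta'+b-\bar a\alpha\ell/2)h+b}.
\]
The denominator is monic in $\zeta$, and the product of its roots is
$1-\delta'+\bar a\alpha\ell/2>1$. Hence one pole has $|\zeta|>1$.

\emph{Case 3: $\alpha^2L\ell>64\underline b$.} Choose $\lambda'$ with $b=\underline b$. For
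$(u,r)\in\real\times\real^J$, take
\begin{equation}\label{ex3}
f_i(u,r)=\tfrac\mu2u^2+\tfrac{\sqrt{L\ell}}2\,u\ip{v_i}r+\tfrac L4\|r\|^2,\qquad x^0=(1,0).
\end{equation}
The local Hessians lie between $-\ell I$ and $LI$, because
$(\mu+\ell)(\frac L2+\ell)\ge\frac{L\ell}4$ and $\frac L2+\frac{\sqrt{L\ell}}2\le L$. The average is
$\frac\mu2u^2+\frac L4\|r\|^2$. All agents share the same $u$-coordinate, and its expectation $u^k$
satisfies
\[
u^{k+1}=(1-\alpha\mu)u^k-\alpha\tfrac{\sqrt{L\ell}}2t^k,\qquad g^k=\tfrac{\sqrt{L\ell}}2u^k+\tfrac L2t^k .
\]
Combining this with \eqref{zt}, we obtain
\[
\mathcal Zu=\frac{\zeta\,q(h)}{(h+\alpha\mu)q(h)-\frac14\bar a\alpha^2L\ell\,h},\qquad
q(h)=h^2+\big(\delta'+b+\tfrac12\bar a\alpha L\big)h+b .
\]
By \eqref{facts}, $\delta'+b\le2\delta\le8\sqrt b\le\alpha L$. Therefore
\[
2q(\alpha\mu)\le4\alpha^2L\mu+2b\le\big(\tfrac1{50}+\tfrac1{32}\big)\alpha^2L\ell<\tfrac14\bar a\alpha^2L\ell .
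\]
The denominator is thus negative at $h=\alpha\mu$, and so it has a root $h>\alpha\mu$. Since $q>0$
for $h>0$, this root is a pole. This proves (a).

For (b), use \eqref{ex3} with $\lambda'=\lambda\ge\frac12$. Now $t^{k+1}=\lambda(t^k-\alpha g^k)$, and
\[
\mathcal Zu=\frac{\zeta\,q(h)}{(h+\alpha\mu)q(h)-\frac14\lambda\alpha^2L\ell},\qquad
q(h)=h+1-\lambda+\tfrac12\lambda\alpha L .
\]
At $h=0$ the denominator is at most $\alpha\mu(1-\lambda)-\alpha^2L\ell/10<0$. Again there is a pole with
$\zeta>1$.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We use the following result \cite[Lemmas 2 and 3, with $r=1$]{carmon21}. There are a smooth
function $\Upsilon\ge0$ on $\real$ and an absolute constant $C_\Upsilon\ge1$ with $\Upsilon(0)\le10$,
$\Upsilon'(0)=0$, and $|\Upsilon''|\le C_\Upsilon$, such that for $0<\vartheta\le1$ the function
\[
\varphi(x)=\frac{\sqrt\vartheta}2(x_1-1)^2+\frac12\sum_{j=1}^T(x_{j+1}-x_j)^2
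+\vartheta\sum_{j=1}^T\Upsilon(x_j)
\]
satisfies $\|\nabla\varphi(x)\|>\vartheta^{3/4}/4$ whenever $x_T=x_{T+1}=0$. Subscripts on $x$ denote
coordinates in this subsection.

Write $\varphi=\varphi_0+\varphi_1+\varphi_2$. Here $\varphi_0$ is the last sum, $\varphi_1$ contains the first term
and the differences with even $j$, and $\varphi_2$ contains those with odd $j$. Both $\varphi_1$ and
$\varphi_2$ are convex and $2$-smooth. Let $n'=\lfloor n/4\rfloor$, $I_1=\{1,\dots,n'\}$, and
$I_2=\{2n'+1,\dots,3n'\}$. These arcs are more than $n/4$ hops apart, and $n/n'\le8$. Set
$\vartheta=\ell/(C_\Upsilon L)$, $\varrho=128\varepsilon/(L\vartheta^{3/4})$, and
\[
f_i(x)=\frac{L\varrho^2}{32}\Big(\varphi_0+\frac n{n'}1_{\{i\in I_1\}}\varphi_1
+\frac n{n'}1_{\{i\in I_2\}}\varphi_2\Big)\Big(\frac x\varrho\Big).
\]
These costs satisfy Assumption~\ref{as:f}, and $f(x)=\frac{L\varrho^2}{32}\varphi(x/\varrho)$. Hence
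$\|\nabla f(x)\|>\varepsilon$ whenever $x_T=x_{T+1}=0$. Moreover,
\[
f(0)-f^\star\le\frac{256\varepsilon^2}{L\vartheta}+\frac{5120\varepsilon^2T}{L\sqrt\vartheta},\qquad
\varsigma_0^2\le\frac{128\varepsilon^2}{\sqrt\vartheta}.
\]
Take $T=\lfloor L\sqrt\vartheta\,\Delta/(10240\varepsilon^2)\rfloor$. The assumption on $\varepsilon$ gives
$T\ge2$, $f(0)-f^\star\le\Delta$, and $\varsigma_0^2\le L\Delta$.

Since $\Upsilon'(0)=0$, coordinates become nonzero in increasing order. Until coordinate $j+1$
appears, coordinate $j$ can be created only in $I_1$ if $j$ is odd, and only in $I_2$ if $j$ is
even. To create coordinate $j+1$, an agent of the other arc must first receive coordinate $j$.
Reaching coordinate $T$ therefore takes at least
$(T-1)n/4=\Omega(n\sqrt{L\ell}\,\Delta/\varepsilon^2)$ rounds.\qed

\end{document}
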